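# A Quadratic Barrier for Approximate Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dictionary learning, we observe $n$ signals in $\mathbb R^d$ that are close to $k$-sparse combinations of $m$ unknown atoms. Bhaskara and Tai showed that, with no incoherence or randomness assumption, a nearly as accurate representation can be found efficiently with $m\cdot\mathrm{poly}(k)$ atoms and sparsity $O(k^2)$. This compresses the signals only when $k\ll\sqrt d$.

We prove that the exponent $2$ is optimal, assuming the bipartite planted clique conjecture. With sparsity $k^{2-\delta}$, no efficient algorithm can explain even a small constant fraction of the data, although it may use $m^{2-\delta}$ atoms and arbitrarily large coefficients. The hard instances come from the standard random model with vanishing noise. In that model we show more: when $k\gg\sqrt d$ and $n\ll(m/k)^2$, multiplying the data by a scalar is an asymptotically optimal efficient denoiser, whereas exhaustive search removes almost all the noise once $n\gg m$. We also answer the open question of Bhaskara and Tai on the *threshold correlation* problem. The loss in its objective can be reduced, and the loss in its threshold cannot.

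## 1 Introduction

Sparse coding (Olshausen and Field, 1997) asks for a factorization $X\approx AY$ of a data matrix $X\in\mathbb R^{d\times n}$. The dictionary $A$ has $m$ columns, called atoms, and each column of $Y$ has at most $k$ non-zero entries.

The sparsity level $k\approx\sqrt d$ recurs throughout the theory of this problem. The recovery algorithms of Spielman et al. (2012) and Arora et al. (2014) stop there. Later methods for overcomplete dictionaries go further by using many more signals (Barak et al., 2015; Ma et al., 2016; Novikov and White, 2023). The same level appears in the worst case. Bhaskara and Tai (2019) do not try to identify $A$, and look for any sparse factorization with small error. Their algorithm turns sparsity $k$ into sparsity $O(k^2)$, which beats the standard basis only for $k\ll\sqrt d$.

There is a simple reason for the square. Two signals that share one atom have inner product about $1/k$, and this is hidden by fluctuations of size $1/\sqrt d$ once $k\gg\sqrt d$. But this explanation applies only to algorithms that compare pairs of signals. A general algorithm may return a much larger dictionary, badly conditioned and unrelated to the true one. We show that this freedom does not help.

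### 1.1 Problem formulations and motivation

**Approximate dictionary learning.** We use the formulation of Bhaskara and Tai. Call $X$ an *$(m,k,\Lambda,\gamma)$-instance* if there are $A^*\in\mathbb R^{d\times m}$ with unit columns and $Y^*$ with $k$-sparse columns such that
$$\|Y_i^*\|^2\le\Lambda\|X_i\|^2\ \text{ for all } i,\qquad \|X-A^*Y^*\|_F^2\le\gamma\|X\|_F^2 .$$
Let $\mathcal C(m',k')$ be the set of $d\times n$ products $A'Y'$ in which $A'$ has at most $m'$ columns and the columns of $Y'$ are $k'$-sparse. Nothing else is required of $A'$ or $Y'$. The task is to approximate $X$ by a member of $\mathcal C(m',k')$ with $m'$ and $k'$ small.

**The threshold correlation problem.** An instance of $\tau$-TC consists of vectors $v_i$ in the unit ball and weights $w_i\ge0$. For a unit vector $x$, let $F_\tau(x)$ be the sum of $w_i\langle x,v_i\rangle^2$ over the indices with $\langle x,v_i\rangle^2\ge\tau$. An *$(\alpha,\beta)$-approximation* returns a unit vector $x$ with $F_{\alpha\tau}(x)\ge\beta\max F_\tau$. The two problems are linked as follows.

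**Fact 1 (Bhaskara and Tai, 2019).** *Suppose that $\tau$-TC has an efficient $(\alpha,\beta)$-approximation at $\tau=\Theta(\varepsilon^2/k\Lambda)$. Then, given an $(m,k,\Lambda,\gamma)$-instance $X$, one can efficiently find $U\in\mathcal C\big(O(m\Lambda/\beta\varepsilon),\,O(k\Lambda/\alpha\varepsilon^2)\big)$ with $\|X-U\|_F^2\le(\gamma+\varepsilon)\|X\|_F^2$.*

They gave a $(\tau/4,\tau^2/32)$-approximation and asked whether either parameter can be improved. The first parameter is the source of the sparsity $k^2$.

**The random model.** Fix an efficiently samplable random variable $\xi$ with $\mathbb E\xi^2=1$ and $|\xi|\le B$, where $B$ is a constant. It may be a random sign, or it may be non-negative.

**Definition 2.** In the *random model*, $X=S+W$ with $S=AY$, and all of the following are independent.

- The columns of $A$ are uniform on the unit sphere.
- $Y_{ji}=b_{ji}\xi_{ji}/\sqrt k$, where $b_{ji}\sim\mathrm{Bernoulli}(k/m)$ and $\xi_{ji}$ is a copy of $\xi$.
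- The entries of $W$ are $N(0,\sigma^2/d)$.

Columns of $S$ have length about $1$, and columns of $W$ have length about $\sigma$. We always assume that $d^{\Omega(1)}\le k\le d\le m\le n\le d^{O(1)}$ and $0<\sigma\le1$. Our lower bounds apply when
$$k\sigma^2\ge d^{1/2+\Omega(1)}. \tag{1}$$
Thus the noise may be polynomially small whenever $k$ is polynomially larger than $\sqrt d$.

**The hardness assumption.** We use the bipartite planted clique conjecture. See Brennan and Bresler (2020, Conjecture 2.3), who also give evidence for it and derive it from a hypergraph version of planted clique.

**Conjecture 3.** *Let $d$ and $N_0$ be polynomially related, $K=o(\sqrt d)$ and $s=o(\sqrt{N_0})$. Consider a uniform matrix in $\{0,1\}^{d\times N_0}$, and the same matrix with a uniformly random $K\times s$ submatrix set to ones. No efficient test distinguishes the two with error probability tending to zero along an infinite sequence of sizes.*

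### 1.2 Our results

Our main result matches the sparsity exponent of Bhaskara and Tai.

**Theorem 4.** *Assume Conjecture 3. Fix $\delta\in(0,1)$ and let $c=\delta/16$. No efficient algorithm, given an $(m,k,2,k^{-c})$-instance $X$, finds with probability at least $1/2$ a matrix*
$$U\in\mathcal C(m^{2-\delta},\,k^{2-\delta})\qquad\text{with}\qquad \|X-U\|_F^2\le(1-k^{-c})\|X\|_F^2 .$$
*This holds even for instances with $k$ large and $k\le m^{\delta/4}$.*

So an efficient algorithm can explain 99% of such data with sparsity $O(k^2)$, and cannot explain 1% of it with sparsity $k^{2-\delta}$. The theorem follows from an average-case bound. Write $\mathrm{gain}(U)=\max\{0,\,1-\|X-U\|_F^2/\|X\|_F^2\}$.

**Theorem 5.** *Assume Conjecture 3 and (1). If an efficient algorithm maps $X$ from the random model to $U\in\mathcal C(m',k')$, then*
$$\mathbb E\,\mathrm{gain}(U)\le\frac1\sigma\,\tilde O\left(\frac{k\sqrt n}{m}+\sqrt{\frac{m'}{n}}+\sqrt{\frac{k+k'}{d}}\right).$$

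Both theorems rest on a statement that does not restrict the form of the output. Let
$$D=\sigma S-W/\sigma .$$
This is the combination of signal and noise that is uncorrelated with every linear function of $X$. We show that it is nearly uncorrelated with every *efficient* function of $X$.

**Theorem 6.** *Assume Conjecture 3 and (1). There is $\rho=\tilde O\big(k\sqrt n/m+\sqrt{k/d}\big)$ for which the following hold in the random model.*

*(a) If an efficient algorithm maps $X$ to a matrix $\hat X$ with columns of length at most $1$, then $|\mathbb E\langle\hat X,D\rangle|\le\rho n$.*

*(b) Every efficient estimator $\hat S$ satisfies $\frac1n\mathbb E\|\hat S-S\|_F^2\ge(1-O(\rho))\frac{\sigma^2}{1+\sigma^2}$.*

The error $\sigma^2/(1+\sigma^2)$ is attained by the trivial estimator $X/(1+\sigma^2)$. Section 6 shows that the obstacle is computational, and that neither the level $\sqrt d$ nor the exponent in $m^2$ can be improved in Theorem 6.

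Finally, we answer the question about threshold correlation for both parameters.

**Theorem 7.** *The $\tau$-TC problem has an efficient $(\tau/4,\tau/4)$-approximation. Assuming Conjecture 3, it has no efficient $(\tau^{1-\delta},\tau^{C})$-approximation for any constants $\delta\in(0,1)$ and $C\ge1$.*

With Fact 1, the first part reduces the number of atoms from $O(mk^2\Lambda^3/\varepsilon^5)$ to $O(mk\Lambda^2/\varepsilon^3)$.

**Aside: what is not covered.** The lower bounds do not apply to dictionaries with more than $m^2$ atoms, or to algorithms that work only on exactly noiseless data. We do not determine the best dependence on $\Lambda$ and $\varepsilon$. We use Conjecture 3 for unbalanced matrices, and we do not have a reduction from ordinary planted clique.

### 1.3 Related work

Dictionary learning is NP-hard (Tillmann, 2015; Razaviyayn et al., 2015), but those results do not determine the overhead needed for constant additive error. The closest lower bound is that of Bhaskara and Tai, who exclude constant $\alpha,\beta$ for $\tau$-TC through the hardness of hypercontractive norms (Barak et al., 2012). For recent algorithms for these norms, see Hopkins and Tiegel (2026).

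Hazan and Ma (2016) compress sparsely coded data with a convex relaxation in place of a dictionary. Given a large polynomial number of signals, they pass the $\sqrt d$ level. We use their method in Section 6.

Our reduction hides one hard planted structure among many that we generate ourselves. Kothari et al. (2023) use this idea to show that recovering many planted cliques is hard. There the algorithm must return the planted objects. Here it need not, and our main step is to extract an atom from an output that may resemble none of them. The conversion of bits to Gaussians is the rejection method of Ma and Wu (2015) and Brennan et al. (2018).

## 2 Preliminaries and overview

### 2.1 Notation

We write $M_i$ for the $i$th column of $M$, and $\langle M,M'\rangle$ for the entrywise inner product. Parameters are efficiently computable functions of $d$, and all bounds are for large $d$. We set $L=\lceil\ln d\rceil$, and $\tilde O$ hides powers of $L$. "Efficient" means randomized polynomial time. As is usual for Gaussian models, reductions may use real arithmetic and sample Gaussians.

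Standard concentration bounds show that the following event has probability $1-d^{-\omega(1)}$ in the random model. For every $i$, the column $Y_i$ is $2k$-sparse, and each of
$$\|Y_i\|,\qquad\|S_i\|,\qquad\|W_i\|/\sigma,\qquad\|X_i\|/\sqrt{1+\sigma^2}$$
equals $1\pm o(1)$. We call this the *typical event*. On it, $X$ is an $(m,2k,2,2\sigma^2)$-instance.

We also use the standard bound $O(1+t/d)$ on the expected squared operator norm of a matrix with $t$ independent uniform unit columns (Vershynin, 2018, Theorem 4.6.1).

### 2.2 Paper outline

Section 3 contains the reduction and proves Theorem 6. Section 4 combines it with a counting argument to prove Theorems 5 and 4. Section 5 treats threshold correlation, and Section 6 gives upper bounds for denoising. Three standard arguments are deferred to the appendices.

## 3 Reduction and analysis

Throughout this section we assume Conjecture 3 and (1). Set
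$$q=\frac km,\qquad \theta=\frac{B\sqrt d}{\sigma\sqrt k},\qquad\text{so that}\qquad 1\le\theta^2\le d^{1/2-\Omega(1)} .$$
We may assume that $q^2n\le L^{-3}$. Otherwise Theorem 6 is trivial, because $\mathbb E\|D_i\|^2=1+\sigma^2\le2$.

In the *single-atom model* we observe $M=\theta ay^T+Z\in\mathbb R^{d\times n}$. Here $a$ is a uniform unit vector and $Z$ is standard Gaussian. The first coefficient is $y_1=1$, and the other $y_i$ are independent $\mathrm{Bernoulli}(q)$. We call $M_1$ the *probe*.

**Reduction outline.** Let $\mathcal A$ be an algorithm as in Theorem 6(a). Given $M$, we add $m-1$ atoms of our own and run $\mathcal A$. The algorithm cannot tell which atom came from $M$, so its output correlates with $a$ as much as with any other atom in the probe.

Some correlation is free, since the probe itself contains $a$. We therefore project the probe out. The correlation that remains turns out to be proportional to $\mathbb E\langle\hat X,D\rangle$.

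> **Algorithm 1: Embed$(M)$**
>
> 1. Draw copies $\xi_1,\dots,\xi_n$ of $\xi$ and standard Gaussian vectors $g_1,\dots,g_n$. Set $\tilde M_i=(\xi_i/B)M_i+\sqrt{1-\xi_i^2/B^2}\,g_i$.
> 2. Draw $A_j$ and $Y_{ji}$ for $j\ge2$ as in Definition 2. Set $X_i=\frac{\sigma}{\sqrt d}\tilde M_i+\sum_{j\ge2}Y_{ji}A_j$.
> 3. Compute $\hat X=\mathcal A(X)$ and $u=(\xi_1/B)\hat X_1$.
> 4. Return the component $v$ of $u$ orthogonal to $M_1$.

**Analysis.** The correlation of $v$ with $a$ is less than $d^{-1/4}$, so it has to be amplified. We run the algorithm with the *same* probe and many independent sets of other columns. By symmetry, the expected output is a multiple of the component of $a$ orthogonal to the probe. Averaging then reveals $a$ well enough to find a planted biclique. We carry out this step first.

### 3.1 Probe lemma

Define
$$T=\left\lfloor\frac1{L^3q^2n}\right\rfloor\ge1,\qquad K=\lceil\theta^2L^3\rceil .$$
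We need the following Gaussian form of the conjecture. The proof is in Appendix A.

**Lemma 8.** *Let $R$ be a uniform $K$-subset of $[d]$, and let $a=\mathbf 1_R/\sqrt K$. Suppose we are given $2Tn$ independent columns $\theta y_ia+z_i$, with $y_i\sim\mathrm{Bernoulli}(q)$ and $z_i\sim N(0,I)$. No efficient algorithm outputs a list of sets that contains $R$ with probability $1-o(1)$ along an infinite sequence of $d$.*

The next lemma is the core of the proof.

**Lemma 9.** *Suppose that an efficient algorithm, given $M$ from the single-atom model, outputs $v$ with $\|v\|\le1$, $v\perp M_1$ and $\mathbb E\langle v,a\rangle^2=O(\theta^2/d)$. Then*
$$|\mathbb E\langle v,a\rangle|\le L^6q\sqrt n\cdot\frac{\theta}{\sqrt d}.$$

**Proof.** Let $\eta=L^4\theta/\sqrt{dT}$. Since $T\ge1/(2L^3q^2n)$, the claimed bound is at least $\eta$. If the lemma fails, then after possibly negating the output, $\mathbb E\langle v,a\rangle\ge\eta$ for infinitely many $d$. We will contradict Lemma 8.

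First modify the algorithm. Draw a Haar orthogonal matrix $O$, run the algorithm on $OM$, and multiply its output by $O^T$. Both moment bounds now hold for every *fixed* unit vector $a$. Moreover, applying an orthogonal map to the input applies the same map to the distribution of the output.

Now take an input as in Lemma 8, and condition on $R$. Use the first $Tn$ columns as a pool of probes. From the rest, form $T$ disjoint blocks of $n-1$ columns. For each $x$ in the pool, run the algorithm on $x$ followed by each block, and average the $T$ outputs. Add the positions of the $K$ largest coordinates of this average to the list.

*The pool contains a good probe.* For fixed $x$, let $v(x)$ be the output on $x$ followed by a fresh block. Call $x$ *good* if
$$h(x):=\mathbb E\langle v(x),a\rangle-\frac{L}{\sqrt T}\big(\mathbb E\langle v(x),a\rangle^2\big)^{1/2}\ \ge\ \frac\eta4 .$$
For $x\sim N(\theta a,I)$, the moment bounds and Jensen's inequality give
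$$\mathbb E\,h(x)\ge\eta-O\big(L\theta/\sqrt{dT}\big)\ge\eta/2 .$$
As $h\le1$, such an $x$ is good with probability at least $\eta/4$. The columns of the pool are therefore good independently, each with probability at least $q\eta/4$. Also,
$$Tnq\eta=\frac{L^4\theta\,qn\sqrt T}{\sqrt d}\ge L^4\theta\sqrt{\frac{n}{2L^3d}}\longrightarrow\infty .$$
So a good probe exists with probability $1-o(1)$. With probability $1-o(1)$, every $x$ in the pool also satisfies
$$\|x\|^2\ge d/2,\qquad\|x\|_\infty\le L,\qquad|\langle a,x\rangle|\le\theta+L. \tag{2}$$
Condition on a pool with these properties, and fix a good $x$ in it.

*A good probe reveals $R$.* The outputs $v_1,\dots,v_T$ for this probe are independent copies of $v(x)$. Bars will denote averages over these $T$ runs. By Chebyshev's inequality, $\langle\bar v,a\rangle\ge\eta/4$ with probability at least $1-L^{-2}$.

Let $a^\perp=a-\langle a,x\rangle x/\|x\|^2$. Since $v_t\perp x$, we can write
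$$v_t=\lambda_ta^\perp+w_t,\qquad w_t\in\{a,x\}^\perp .$$
Then $\bar\lambda\|a^\perp\|^2=\langle\bar v,a\rangle$, so $\bar\lambda\ge\eta/4$.

Every orthogonal map that fixes $a$ and $x$ preserves the distribution of the input. Hence each $w_t$ is spherically symmetric in the $(d-2)$-dimensional space $\{a,x\}^\perp$. In particular, the $w_t$ are independent and centered, and have length at most $1$. So $\mathbb E\|\bar w\|^2\le1/T$, and $\|\bar w\|\le L/\sqrt T$ with probability at least $1-L^{-2}$.

The average $\bar w$ is also spherically symmetric. Therefore $\|\bar w\|_\infty\le L\|\bar w\|/\sqrt d$ with probability $1-o(1)$. Together with (2), this gives
$$\left\|\frac{\bar v}{\bar\lambda}-a\right\|_\infty\le\frac{4L^2}{\eta\sqrt{dT}}+\frac{|\langle a,x\rangle|\,\|x\|_\infty}{\|x\|^2}\le\frac{4}{L^2\theta}+\frac{2L(\theta+L)}{d}=o\left(\frac1{\sqrt K}\right).$$
The last step uses $K\le2\theta^2L^3$ and $\theta^2\le\sqrt d$. Since $a=\mathbf 1_R/\sqrt K$, the $K$ largest coordinates of $\bar v$ are exactly those in $R$. This contradicts Lemma 8. ∎

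### 3.2 From one atom to a dictionary

**Proof of Theorem 6(a).** We may let $\mathcal A$ permute its input columns at random and undo the permutation afterwards. This preserves $\mathbb E\langle\hat X,D\rangle$ and makes it equal to $n\,\mathbb E\langle\hat X_1,D_1\rangle$.

Run Algorithm 1 on the single-atom model, and write $\mathbb E^*$ for expectation in this experiment. We keep $\mathbb E$ for the random model. Set
$$A_1=a,\quad b_{1i}=y_i,\quad \xi_{1i}=\xi_i,\quad W_i=\frac\sigma{\sqrt d}\Big(\frac{\xi_i}BZ_i+\sqrt{1-\xi_i^2/B^2}\,g_i\Big).$$
Whatever the value of $\xi_i$, the vector $W_i$ has law $N(0,\sigma^2I/d)$. By the choice of $\theta$, we have $X=AY+W$. So the experiment is exactly the random model conditioned on $b_{11}=1$.

Let $J=\{j:b_{j1}=1\}$. Relabeling the atoms together with their coefficients preserves the model and does not change $X$. Since $\Pr[b_{11}=1]=k/m$, every integrable function $F$ satisfies
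$$k\,\mathbb E^*F(a,\xi_1,\hat X_1,W_1)=\mathbb E\sum_{j\in J}F(A_j,\xi_{j1},\hat X_1,W_1). \tag{3}$$

Write the probe as $x=M_1=\theta a+z$. We apply (3) three times. First, the summand $\xi_{j1}\langle\hat X_1,A_j\rangle$ gives
$$\mathbb E^*\langle u,a\rangle=\frac1{B\sqrt k}\,\mathbb E\langle\hat X_1,S_1\rangle. \tag{4}$$

Second, condition on $\xi_1$. Then $z-\frac{\xi_1\sqrt d}{B\sigma}W_1$ is a centered Gaussian independent of $(A,Y,W)$, and hence of $\hat X$. The summand $\xi_{j1}^2\langle\hat X_1,W_1\rangle$ therefore gives
$$\frac\theta d\,\mathbb E^*\langle u,z\rangle=\frac{\mathbb E^*\big[\xi_1^2\langle\hat X_1,W_1\rangle\big]}{B\sigma^2\sqrt k}=\frac{\mathbb E\big[\|Y_1\|^2\langle\hat X_1,W_1\rangle\big]}{B\sigma^2\sqrt k}. \tag{5}$$

Third, let $A_J$ be the matrix of the atoms in $J$. The summand $\langle\hat X_1,A_j\rangle^2$ gives
$$\mathbb E^*\langle u,a\rangle^2\le\frac1k\,\mathbb E\|A_J\|_{\mathrm{op}}^2=O(1/k). \tag{6}$$

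The variable $\|Y_1\|^2$ has mean $1$ and variance at most $B^2/k$, and $\mathbb E\|W_1/\sigma\|^2=1$. Subtracting (5) from (4) and using Cauchy–Schwarz, we obtain
$$\left|\,\mathbb E\langle\hat X_1,D_1\rangle-B\sigma\sqrt k\;\mathbb E^*\Big\langle u,\,a-\frac\theta dz\Big\rangle\right|\le\frac B{\sqrt k}. \tag{7}$$

Next we show that $a-\theta z/d$ is close to $a^\perp$, the component of $a$ orthogonal to $x$. Expanding the definitions,
$$e:=a^\perp-\Big(a-\frac\theta dz\Big)=\theta\,\frac{\|x\|^2-d}{d\,\|x\|^2}\,x-\frac{\theta^2}d\,a-\frac{\langle a,z\rangle}{\|x\|^2}\,x .$$
We have $\mathbb E^*(\|x\|^2-d)^2=\theta^4+4\theta^2+2d=O(d)$. On the event $\|x\|^2\ge d/2$, the three terms thus have root mean square lengths $O(\theta/d)$, $O(\theta^2/d)$ and $O(1/\sqrt d)$. The complementary event has probability $e^{-\Omega(d)}$, and $\|e\|\le1+\theta\|z\|/d$ always holds. Hence
$$\mathbb E^*\|e\|^2=O(1/d). \tag{8}$$

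The output of Algorithm 1 satisfies
$$\langle v,a\rangle=\langle u,a^\perp\rangle=\Big\langle u,\,a-\frac\theta dz\Big\rangle+\langle u,e\rangle .$$
By (6) and (8), $\mathbb E^*\langle v,a\rangle^2=O(1/k+\theta^2/d+1/d)=O(\theta^2/d)$. So Lemma 9 applies. Combining it with (7), (8) and the identity $B\sigma\sqrt k=B^2\sqrt d/\theta$, we get
$$|\mathbb E\langle\hat X_1,D_1\rangle|\le B^2L^6\,\frac{k\sqrt n}m+O\Big(\sigma\sqrt{k/d}\Big)+\frac B{\sqrt k}.$$
Finally, $1/\sqrt k\le\sqrt{k/d}$ because $k\ge\sqrt d$. ∎

**Proof of Theorem 6(b).** We have $S=(X+\sigma D)/(1+\sigma^2)$. Define $\hat D$ by $\hat S=(X+\sigma\hat D)/(1+\sigma^2)$, so that
$$\|\hat S-S\|_F^2=\frac{\sigma^2}{(1+\sigma^2)^2}\|\hat D-D\|_F^2 .$$
Obtain $D'$ by projecting each column of $\hat D$ onto the ball of radius $3$. On the typical event the columns of $D$ lie in this ball, so $\|D'-D\|_F\le\|\hat D-D\|_F$. The complementary event contributes $d^{-\omega(1)}$ to $\mathbb E\|D'-D\|_F^2$. Part (a), applied to $D'/3$, gives
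$$\mathbb E\|D'-D\|_F^2\ge\mathbb E\|D\|_F^2-2\,\mathbb E\langle D',D\rangle\ge n(1+\sigma^2)-6\rho n .$$
The claim follows. ∎

## 4 Inapproximability of dictionary learning

By Theorem 6, an efficient algorithm can fit the signal only by also fitting the noise. A sparse factorization has too few parameters to fit Gaussian noise. Since the factors may be arbitrarily ill-conditioned, we prove this by counting sign patterns. The proof is in Appendix B.

**Lemma 10.** *Let $1\le m'\le n$ and $1\le k'\le d$, and let $Z\in\mathbb R^{d\times n}$ be standard Gaussian. Then*
$$\mathbb E\sup\big\{\langle Z,U\rangle^2:\ U\in\mathcal C(m',k'),\ \|U\|_F\le1\big\}=O\big((m'd+nk')L\big).$$

**Proof of Theorem 5.** We may assume $m'\le n$ and $k'\le d$, as the bound is otherwise trivial. Let $\hat X_i=\pm U_i/\|U_i\|$, with the sign chosen so that $\langle\hat X_i,X_i\rangle\ge0$. Set $\hat X_i=0$ if $U_i=0$. Then $\hat X\in\mathcal C(m',k')$. Since $U_i$ is a multiple of $\hat X_i$,
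$$\|X_i\|^2-\|X_i-U_i\|^2\le\langle\hat X_i,X_i\rangle^2\le\|X_i\|\,\langle\hat X_i,X_i\rangle .$$
On the typical event, $\|X_i\|\le2$ for all $i$ and $\|X\|_F^2\ge n/2$. Hence
$$\mathbb E\,\mathrm{gain}(U)\le\frac4n\,\mathbb E\langle\hat X,X\rangle+d^{-\omega(1)} .$$
Now write $X=D/\sigma+(1+\sigma^{-2})W$. Theorem 6(a) bounds $\mathbb E\langle\hat X,D\rangle$ by $\rho n$. Since $\|\hat X\|_F\le\sqrt n$, Lemma 10 gives
$$\mathbb E\langle\hat X,W\rangle\le n\sigma\cdot\tilde O\Big(\sqrt{m'/n+k'/d}\Big).$$
Combining these bounds, and using $\sigma\le1$, proves the theorem. ∎

**Proof of Theorem 4.** Let $\zeta=\delta/8$. Consider the random model with random signs and
$$k=\lceil d^{1/2+\zeta}\rceil,\qquad\sigma^2=d^{-\zeta/2},\qquad m=\lceil d^{4/\delta}\rceil,\qquad n=\lceil m^{2-\delta}d\rceil .$$
Condition (1) holds. Set $\bar k=2k$. Then $\bar k=O(d^{5/8})$, and in particular $\bar k\le d\le m^{\delta/4}$. As $c=\zeta/2$,
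$$\bar k^{-c}=\Omega(d^{-5\zeta/16})\gg2\sigma^2 .$$
So on the typical event, $X$ is an $(m,\bar k,2,\bar k^{-c})$-instance.

Suppose that the algorithm in the theorem exists. Run it on $X$, and return $0$ if it exceeds its bounds on time or output size. Its expected gain is $\Omega(d^{-5\zeta/16})$.

On the other hand, its output has $m'=m^{2-\delta}$ and $k'=\bar k^{2-\delta}$. Since $(1/2+\zeta)(2-\delta)\le1-2\zeta$, we have
$$\frac{k\sqrt n}m=O(d^{-1+\zeta}),\qquad\frac{m'}n\le\frac1d,\qquad\frac{k+k'}d=O(d^{-2\zeta}).$$
Theorem 5 bounds the expected gain by $\tilde O(d^{-3\zeta/4})$. This is a contradiction. ∎

## 5 Approximability of the threshold correlation problem

We now prove the two parts of Theorem 7.

### 5.1 Bi-criteria approximation

We keep the algorithm of Bhaskara and Tai, which tries each normalized input vector, and give a sharper analysis.

Let $x$ be optimal, with value $\mathrm{OPT}>0$. Discard the vectors that do not contribute to $F_\tau(x)$, and flip signs so that $\langle x,v_i\rangle\ge\sqrt\tau$ for the rest. Put $c_i=w_i\langle x,v_i\rangle$ and $g=\sum_ic_iv_i$. Then
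$$\|g\|\ge\langle x,g\rangle=\mathrm{OPT},\qquad\sum_ic_i\le\mathrm{OPT}/\sqrt\tau .$$
As $\sum_\ell c_\ell\langle v_\ell,g\rangle=\|g\|^2$, some $\ell$ satisfies $\sum_ic_i\langle v_\ell,v_i\rangle\ge\sqrt\tau\,\mathrm{OPT}$.

Let $I=\{i:\langle v_\ell,v_i\rangle\ge\tau/2\}$. The indices outside $I$ contribute at most $\sqrt\tau\,\mathrm{OPT}/2$ to this sum. By Cauchy–Schwarz,
$$\frac\tau4\,\mathrm{OPT}^2\le\Big(\sum_{i\in I}c_i\langle v_\ell,v_i\rangle\Big)^2\le\mathrm{OPT}\cdot\sum_{i\in I}w_i\langle v_\ell,v_i\rangle^2 .$$
Since $\|v_\ell\|\le1$, we conclude that $F_{\tau^2/4}(v_\ell/\|v_\ell\|)\ge(\tau/4)\,\mathrm{OPT}$. ∎

### 5.2 Inapproximability

Suppose that an efficient $(\tau^{1-\delta},\tau^C)$-approximation exists. Apply Fact 1 with $\Lambda=2$ and $\varepsilon=1/4$. This gives relative error $\gamma+1/4$ with $O(mk^C)$ atoms and sparsity $O(k^{2-\delta})$.

Let $\delta'=\min\{\delta/2,1/C\}$. For large $k\le m^{\delta'/4}$, the number of atoms is $O(m^{5/4})\le m^{2-\delta'}$, and the sparsity is at most $k^{2-\delta'}$. This contradicts Theorem 4 with parameter $\delta'$. ∎

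## 6 Denoising outside the hard regime

The following upper bounds are unconditional. Part (c) adapts the relaxation of Hazan and Ma (2016) to our setting.

**Proposition 11.** *Consider the random model with $\sigma=1$, and fix $\delta>0$. One can achieve $\|\hat S-S\|_F^2=o(n)$ with probability $1-o(1)$ in each of the following cases.*

*(a) Without a time bound, if $k\le d^{1-\delta}$ and $n\ge md^\delta$.*

*(b) Efficiently, if $k\le d^{1/2-\delta}$ and $n\ge mkd^\delta$.*

*(c) Efficiently, if $n\ge d^{p/2}$ and $km^{2/p}\le d^{1-\delta}$ for a fixed even integer $p\ge2$.*

The proof is in Appendix C. Part (a) shows that Theorem 6 is a gap between statistical and computational limits. Part (b) shows that the exponent $1/2$ in (1) is optimal.

In part (c), take $n=d^{p/2}=m^C$. The condition becomes $k\le d^{1-1/C-\delta}$, which allows sparsity beyond $\sqrt d$ for every $C>2$. So Theorem 6 cannot be extended to $m^{2+\Omega(1)}$ signals.

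## Appendix A. Proof of Lemma 8

Let $N=2Tn$, $N_0=m\lceil LN/m\rceil$ and $s=qN_0$. Then $s$ is an integer and $s\ge k\ge\sqrt d$. Since $N\ge m$, we have $LN\le N_0\le2LN$, and so
$$s^2/N_0=q^2N_0\le4/L^2 .$$
Also $K=o(\sqrt d)$ and $d\le N_0\le d^{O(1)}$. Thus Conjecture 3 applies with these parameters.

Take an instance of the planted clique problem, and keep its first $N$ columns. In the planted case, the indicators of the planted columns are $N$ draws without replacement from an urn with $N_0$ balls of two colors. Such draws are within total variation distance $4N/N_0$ of draws with replacement (Diaconis and Freedman, 1980). So, up to distance $4/L$, the indicators are independent $\mathrm{Bernoulli}(q)$.

Let $\mu=\theta/\sqrt K\le L^{-3/2}$, and let $\varphi$ be the standard normal density. Replace each entry $1$ by a sample from $N(\mu,1)$. Replace each entry $0$ by a sample from the density proportional to the positive part of $2\varphi(t)-\varphi(t-\mu)$. To produce the latter, draw $t\sim N(0,1)$ and accept it with probability $\max\{0,1-\frac12e^{\mu t-\mu^2/2}\}$. Each trial succeeds with probability at least $1/2$, and we stop after $d$ trials.

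The function $2\varphi(t)-\varphi(t-\mu)$ integrates to $1$ and is negative only when $t>(\ln2)/\mu$. Its negative part therefore has mass $e^{-\Omega(L^3)}$. So a uniform bit is mapped to within distance $e^{-\Omega(L^3)}$ of $N(0,1)$. In the planted case, the resulting matrix and the planted row set $R$ are jointly within distance $o(1)$ of the distribution in the lemma.

Now run the supposed algorithm. Declare "planted" if some listed set of $K$ rows has at least $s$ all-ones columns in the original matrix. In the planted case this happens with probability $1-o(1)$. In the uniform case, an all-ones $K\times s$ submatrix exists with probability at most $d^KN_0^s2^{-Ks}$. This is $o(1)$, because $K\ge L^3$ and $s\ge\sqrt d$. We have contradicted Conjecture 3. ∎

## Appendix B. Proof of Lemma 10

We use the following form of Warren's theorem (Warren, 1968; Alon, 1995). If $Q\ge P$, then $Q$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta Q/P)^P$ sign patterns in $\{-,0,+\}^Q$.

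For each column of $Y'$, fix a list of $k'$ indices that contains its support, allowing repetitions. There are at most $(m')^{nk'}$ ways to do this. Each entry of $U=A'Y'$ is now a quadratic polynomial in $P=m'd+nk'\le2nd$ variables. Consider the polynomials $U_{ri}-t/(nd)$, for all entries $(r,i)$ and all integers $|t|\le nd$. There are $Q=nd(2nd+1)\ge P$ of them.

For each choice of lists, and each sign pattern realized by a matrix with $\|U\|_F\le1$, keep one such matrix. This gives a set $\mathcal N$ with $\ln|\mathcal N|=O(PL)$. Two matrices in the unit ball with the same pattern differ by at most $1/(nd)$ in every entry, and hence by at most $(nd)^{-1/2}$ in Frobenius norm. The supremum in the lemma is therefore at most
$$2\max_{U\in\mathcal N}\langle Z,U\rangle^2+2\|Z\|_F^2/(nd).$$
The expectation of this quantity is $O(\ln|\mathcal N|+1)$. ∎

## Appendix C. Proof of Proposition 11

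We work on the typical event.

**Parts (a) and (b).** Suppose that $\hat S\in\mathcal C(m',k')$ satisfies $\|X-\hat S\|_F^2\le\|W\|_F^2+o(n)$. Expanding the square gives
$$\|\hat S-S\|_F^2\le2\langle W,\hat S-S\rangle+o(n).$$
The difference $\hat S-S$ lies in $\mathcal C(m+m',2k+k')$. Suppose also that $(m+m')L=o(n)$ and $(k+k')L=o(d)$. Then Lemma 10 and Markov's inequality give $\langle W,\hat S-S\rangle\le o(\sqrt n)\,\|\hat S-S\|_F$ with probability $1-o(1)$. It follows that $\|\hat S-S\|_F^2=o(n)$.

For (a), let $\hat S$ minimize $\|X-\hat S\|_F^2$ over $\mathcal C(m,2k)$ up to an additive $1$. For (b), use Fact 1 with $\varepsilon=1/L$ and the approximation of Section 5.1. This gives $m'=\tilde O(mk)$ and $k'=\tilde O(k^2)$. In both cases the conditions above hold.

**Part (c).** For $G\in\mathbb R^{d\times n}$, define
$$\Phi(G)=\max_{\tilde{\mathbb E}}\Big(\sum_i\tilde{\mathbb E}\langle u,G_i\rangle^p\Big)^{1/p}.$$
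The maximum is over degree-$p$ pseudo-expectations satisfying $\|u\|^2=1$, and it is computed by a semidefinite program. The function $g\mapsto\tilde{\mathbb E}\langle u,g\rangle^p$ is non-negative and $p$-homogeneous. Its Hessian $p(p-1)\tilde{\mathbb E}[\langle u,g\rangle^{p-2}uu^T]$ is positive semidefinite. Hence $\Phi$ is a norm.

Let $r=2B\sqrt k\,m^{1/p}n^{1-1/p}$. Since $\|Y_i\|_1\le2B\sqrt k$, Hölder's inequality gives
$$\langle S,G\rangle\le2B\sqrt k\sum_i\max_j|\langle A_j,G_i\rangle|\le r\,\Phi(G).$$
So $S$ lies in the ball of radius $r$ in the dual norm. Let $\hat S$ be the Euclidean projection of $X$ onto this ball. It equals $X-\arg\min_G\{\frac12\|X-G\|_F^2+r\Phi(G)\}$, so it can be computed to any inverse polynomial accuracy. Optimality of the projection gives
$$\|\hat S-S\|_F^2\le\langle W,\hat S-S\rangle\le2r\,\Phi(W).$$

It remains to bound $\Phi(Z)$ for $Z=\sqrt d\,W$. Let $H_\ell(z)\in\mathbb R^{d^\ell}$ be the $\ell$th Hermite tensor. Modulo $\|u\|^2=1$, the polynomial $\langle u,z\rangle^{p/2}$ is a fixed linear combination of the polynomials $\langle u^{\otimes\ell},H_\ell(z)\rangle$ for $\ell\le p/2$. By Cauchy–Schwarz,
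$$\Phi(Z)^p\le O(1)\sum_{\ell\le p/2}\Big\|\sum_iH_\ell(Z_i)H_\ell(Z_i)^T\Big\|_{\mathrm{op}} .$$
We have $\mathbb E\,H_\ell H_\ell^T\preceq\ell!\,I$, and $\|H_\ell(z)\|^2=O(d^\ell)$ whenever $\|z\|^2\le2d$. The matrix Chernoff bound then gives $\Phi(Z)^p=O(n+d^{p/2}L)=\tilde O(n)$ with probability $1-o(1)$. Therefore
$$\|\hat S-S\|_F^2\le n\cdot\tilde O\Big(\sqrt{km^{2/p}/d}\Big)=o(n).\qquad∎$$
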